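# Non-asymptotic convergence of higher-order Riemannian descent methods from the initial distance

Claude

*Autonomous unpublished manuscript*

## Abstract

Srinivasan and Wilson proved that $p$-descent algorithms minimise $g$-convex functions at the curvature-free rate $\mathrm{diam}(A)^p/k^{p-1}$, assuming that the iterates stay in a bounded, uniquely geodesic set $A$. We give a sufficient condition under which this assumption can be dropped and $\mathrm{diam}(A)$ replaced by the initial distance $R$ to a minimiser. With a regularisation schedule that uses neither $R$ nor the curvature, $K$ inexact cubic-regularised Newton steps attain error $O(\rho R^3/K^2)$ on every complete Riemannian manifold, where $\rho$ is the Lipschitz constant of the Hessian. The analogous bound holds for methods of every order on Hadamard manifolds. For exact cubic steps with fixed regularisation, we prove under bounded curvature that the iterates converge and that the rate is $k^{-2}$, even if the sublevel sets are unbounded. This appears to be new in Euclidean space too. Finally, we show that inexact steps with fixed regularisation can lose part of the exponent, and we determine the order of the loss.

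## 1 Introduction

This paper concerns the minimisation of a geodesically convex ($g$-convex) function $f$ over a Riemannian manifold $\mathcal M$ by descent methods of second and higher order. Zhang and Sra (2016) gave curvature-dependent rates for first-order methods. Srinivasan and Wilson (2022) observed that a descent inequality alone gives a curvature-free rate. Their main theorem considers iterates satisfying
$$f(x_{k+1})\le f(x_k)-c\|\mathrm{grad} f(x_{k+1})\|^{p/(p-1)},$$
or the same inequality with the gradient at $x_k$. It bounds the error by a multiple of $\mathrm{diam}(A)^p/k^{p-1}$, provided that a bounded, uniquely geodesic convex set $A$ contains a minimiser $x^\star$ and every iterate. Their principal application is the cubic-regularised Newton step of Agarwal et al. (2021).

Descent only confines the iterates to a sublevel set, which can be arbitrarily larger than $R=d(x_0,x^\star)$, or unbounded. The classical Euclidean rates for cubic-regularised Newton (Nesterov and Polyak, 2006) and for basic tensor methods (Nesterov, 2021) also depend on this set. Euclidean rates in terms of $R$ come from adding estimate sequences or extragradient steps (Nesterov, 2008; Monteiro and Svaiter, 2013), or from constraining the steps to a ball of known radius.

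On manifolds, Martínez-Rubio et al. (2024) stressed that iterate bounds must be proved for a rate to be fully quantified. They proved such bounds for gradient descent, and for proximal steps whose relative errors tend to zero. Louzeiro et al. (2026) treat proximal steps with either summable relative errors or an additional projection. A Taylor model only guarantees a constant relative error, so these results do not cover plain cubic or tensor steps. Gutman and Lobo (2026) study higher-order methods for non-convex functions. Han (2026) accelerates higher-order methods for strongly $g$-convex functions on Hadamard manifolds, using a known ball and paying a polynomial curvature factor. He also shows that, in his model, the unaccelerated exponent cannot be improved uniformly in the curvature.

We keep this exponent and remove the set $A$. Section 2 obtains curvature-free rates in terms of $R$ by scheduling the regularisation parameter. Section 3 treats a fixed parameter, where exact and inexact steps behave differently. In particular, Proposition 7 shows that the descent inequality alone does not allow $\mathrm{diam}(A)$ to be replaced by $R$.

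### 1.1 Background

**Manifolds.** Throughout, $\mathcal M$ is connected, complete and finite-dimensional, with distance $d$ and exponential map $\mathrm{Exp}$. Minimising geodesics exist but need not be unique. A Hadamard manifold is also simply connected with sectional curvature $\sec\le0$. In that case $\mathrm{Exp}_x$ has a global inverse $\mathrm{Log}_x$.

**Functions and iterates.** The function $f$ is differentiable, convex along every geodesic, and has a minimiser $x^\star\ne x_0$. We write
$$\Delta_k=f(x_k)-f(x^\star),\qquad r_k=d(x_k,x^\star),\qquad R=r_0,\qquad R_k=\max_{j\le k}r_j .$$
Convexity along a minimising geodesic gives $\Delta_k\le r_k\|\mathrm{grad} f(x_k)\|$. The letter $C$ denotes positive constants that depend only on $p$ and may change between occurrences. They are absolute for cubic steps, where $p=3$.

## 2 An energy based analysis without a bounded domain

We supplement the descent inequality with a bound on how far a step can move away from $x^\star$.

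**Definition 1 ($p$-descent with drift).** Let $p\ge2$ and $\sigma_k\ge0$. Let $M_k>0$ be non-increasing, with $(k+1)M_k$ non-decreasing. A sequence $\{x_k\}$ is a *$p$-descent sequence with drift $\{\sigma_k\}$* if there are numbers $\ell_k$ with $d(x_k,x_{k+1})\le \ell_k\le 3r_k$ such that
$$\Delta_k-\Delta_{k+1}\ge \tfrac12M_k\ell_k^p,\qquad \|\mathrm{grad} f(x_{k+1})\|\le 2M_k\ell_k^{p-1},\tag{1a}$$
$$R_{k+1}\le R_k+\delta_k\Big(\sigma_k+4(\delta_k/R_k)^{1/3}\Big),\qquad \delta_k:=\Big(\frac{2(\Delta_k-\Delta_{k+1})}{M_k}\Big)^{1/p}.\tag{1b}$$

The conditions (1a) are order-$p$ forms of those of Attouch et al. (2013). They imply the forward descent inequality of Srinivasan and Wilson with $c=\frac14(2M_k)^{-1/(p-1)}$. Condition (1b) then always holds with $\sigma_k=1$, and the work lies in establishing it with a small $\sigma_k$.

**Theorem 2 (Rate for $p$-descent with drift).** *For every $K\ge1$, a $p$-descent sequence with drift $\{\sigma_k\}$ satisfies*
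$$\Delta_K\le C\,\frac{M_KR_K^p}{K^{p-1}},\qquad R_K\le CRe^{CS_K},$$
*where*
$$S_K=\sum_{i\ge0:\,2^i<K}\max\{\sigma_k:\ 2^i\le k<\min(2^{i+1},K)\}.$$

The drift is thus paid once per doubling of the iteration count, and not once per iteration.

### Examples of $p$-descent sequences and their rates

In both examples we put $\varepsilon_k=L/M_k$ and assume $\varepsilon_k\le\frac12$. The proofs are in Appendix B.1.

1. **Cubic-regularised Newton on any complete manifold.** Let $f$ have a $\rho$-Lipschitz Hessian. Set $x_{k+1}=\mathrm{Exp}_{x_k}(s_k)$, where
$$\big\|\mathrm{grad} f(x_k)+\mathrm{Hess} f(x_k)[s_k]+M_k\|s_k\|s_k\big\|\le\theta\|s_k\|^2.\tag{2}$$
This includes the steps considered by Srinivasan and Wilson, who also require the cubic model to decrease. With $L=\rho+\theta$, the iterates form a $3$-descent sequence with drift $\sigma_k=5\varepsilon_k^{1/6}$.

2. **Proximal and tensor steps of any order on a Hadamard manifold.** Suppose that, with $\ell_k=d(x_k,x_{k+1})$,
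$$\big\|\mathrm{grad} f(x_{k+1})-M_k\ell_k^{p-2}\,\mathrm{Log}_{x_{k+1}}(x_k)\big\|\le L\ell_k^{p-1}.\tag{3}$$
The iterates form a $p$-descent sequence with drift $\sigma_k=\varepsilon_k$. If $p$ is an integer and $\nabla^{p-2}\mathrm{grad} f$ is $\rho$-Lipschitz, then (3) holds with $L=\theta+\rho/(p-1)!$ for every tensor step $x_{k+1}=\mathrm{Exp}_{x_k}(s)$ with
$$\Big\|\sum_{j=0}^{p-2}\frac1{j!}(\nabla^j\mathrm{grad} f)(x_k)[s,\dots,s]+M_k\|s\|^{p-2}s\Big\|\le\theta\|s\|^{p-1}.\tag{4}$$
This model of the gradient is the one used by Han (2026). In Euclidean space, (4) describes the usual inexact tensor step.

**Theorem 3 (Curvature-free rate from the initial distance).** *In either example, let $L>0$ and take $K$ steps with $M_k=2LK/(k+1)$. Then*
$$\max_{k\le K}d(x_k,x^\star)\le CR,\qquad f(x_K)-f(x^\star)\le C\,\frac{LR^p}{K^{p-1}}.$$
*In particular, cubic-regularised Newton attains error $C(\rho+\theta)R^3/K^2$ on every complete Riemannian manifold.*

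> **Remark.** The cubic case needs no curvature bound, no uniqueness of geodesics and no bounded sublevel set. The schedule uses the horizon $K$ but not $R$, so $x^\star$ can be taken to be the minimiser nearest to $x_0$. The relative errors $\varepsilon_k$ increase to $\frac12$, and their sum is of order $K$.

> **Remark.** In the cubic case, convexity and smoothness are needed only on the ball of radius $4CR$ about $x^\star$. Indeed, the proof that $\ell_k\le3r_k$ uses only a minimising geodesic to $x^\star$. Step $k$ therefore stays within $4r_k$ of $x^\star$, and the claim follows by induction on $k$.

## 3 Descent methods with a fixed regularisation parameter

For constant $M_k=M$, Theorem 2 allows $R_k$ to grow like a small power of $k$. We now rule out this growth for exact cubic steps, that is, for (2) with $\theta=0$. In Euclidean space this is the method of Nesterov and Polyak.

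**Theorem 4 (Guarantees for exact cubic-regularised Newton).** *Suppose that $|\sec|\le\kappa^2$ on $\mathcal M$ and that $f$ has a $\rho$-Lipschitz Hessian, with $\rho>0$. Take exact cubic steps with a fixed $M\ge4\rho$. Put $\zeta=1+\kappa R$ and $\gamma=C(\rho/M)^{1/6}$. Then $x_k$ converges to a minimiser, and for all $k\ge1$,*
$$d(x_k,x^\star)\le C\zeta^\gamma R,\qquad f(x_k)-f(x^\star)\le C\,\frac{\zeta^{3\gamma}MR^3}{k^2}.$$
*Moreover:*

- *(a) If $\kappa=0$, then $\|\mathrm{grad} f(x_k)\|$ is non-increasing and at most $CMR^2/k^2$.*
- *(b) If $\dim\mathcal M\ge2$, $-\kappa^2\le\sec\le-\kappa^2/4$ and $f$ is $C^3$, then both bounds hold with $\zeta$ replaced by $1$.*

**Remark.** The rate is therefore $CMR^3/k^2$ in Euclidean space and, for $C^3$ functions, in hyperbolic space of any curvature. In general, the choice $M=4\rho\log^6(e\zeta)$ makes the dependence on curvature polylogarithmic.

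The proof uses a second energy function,
$$\mathcal E(x)=\Big\langle \mathrm{grad} f(x),\big(I+\tfrac{\kappa}{M}\mathrm{Hess} f(x)\big)^{-1}\mathrm{grad} f(x)\Big\rangle .$$
Its decrease forces $f$ to be almost affine along most steps, and such steps have little drift.

**Lemma 5.** *Suppose that $|\sec|\le\kappa^2$, that the Hessian is $\rho$-Lipschitz, and that $M\ge2\rho>0$. Let $x^+=\mathrm{Exp}_x(s)$ be an exact cubic step, and let $\ell=\|s\|$. Let $\omega\ge0$ be the increase of the arclength derivative of $f$ along the step. Then*
$$\mathcal E(x^+)+(2M-4\rho)\,\ell^2\omega\le\mathcal E(x)+C\kappa\ell\,\|\mathrm{grad} f(x)\|^2 .$$

### 3.1 The cost of inexact steps

When both the parameter and the tolerance are fixed, almost all of the exponent survives.

**Proposition 6.** *On a Hadamard manifold, steps satisfying (3) with fixed $M$ and $\varepsilon=L/M\le\frac12$ obey*
$$\Delta_k\le CMR^p\,k^{-(p-1)/(1+p\varepsilon^2/2)}\qquad(k\ge1).$$

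For the steps (2) on a Euclidean quadratic, we have $\varepsilon=\theta/M$, and this bound is at most $CMR^3k^{-2+3\varepsilon^2}$. A loss of order $\varepsilon^2$ does occur.

**Proposition 7.** *Fix $M>0$ and $\theta=\varepsilon M$ with $0<\varepsilon\le\frac12$. For infinitely many $K$, there are a convex quadratic on a Euclidean space and $K$ steps, each satisfying (2) and decreasing the cubic model, such that*
$$f(x_K)-f(x^\star)\ge MR^3K^{-2+\varepsilon^2/2500}.$$

**Remark.** These are admissible steps of the cubic method analysed by Srinivasan and Wilson. Their theorem therefore becomes false if $\mathrm{diam}(A)$ is simply replaced by a constant multiple of $R$. For the same reason, neither the schedule in Theorem 3 nor exactness in Theorem 4 can just be omitted.

## 4 Conclusion

Controlling the drift of a descent method turns a rate in terms of an assumed domain into a rate in terms of the initial distance. For cubic-regularised Newton this is possible on every complete manifold with a schedule, and under bounded curvature with exact steps and a fixed parameter. We have not optimised the constants. Three questions remain open. Can the factor $\zeta^\gamma$ in Theorem 4 always be removed? Does that theorem extend to $\rho/2<M<4\rho$? Does Theorem 3 hold for $p>3$ beyond Hadamard manifolds?

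## Appendix A. More definitions

A tensor field is $\rho$-Lipschitz if, in a parallel frame along any smooth curve, it is $\rho$-Lipschitz in operator norm with respect to arclength. For $f\in C^3$, the Hessian is $\rho$-Lipschitz exactly when $\|\nabla\mathrm{Hess} f\|\le\rho$.

For a step $x^+=\mathrm{Exp}_x(s)$ we write $\ell=\|s\|$ and $v=s/\ell$. We identify the tangent spaces along $t\mapsto\mathrm{Exp}_x(tv)$ by parallel transport. Let $g_t$ and $H_t\succeq0$ be the gradient and Hessian at time $t$, with $g=g_0$ and $H=H_0$. Then $\frac{d}{dt}g_t=H_tv$. We put
$$h=\max_{0\le t\le\ell}\langle v,H_tv\rangle,\qquad \omega=\int_0^\ell\langle v,H_tv\rangle\,dt,\qquad e=g_\ell-g-Hs=\int_0^\ell(H_t-H)v\,dt .$$
In particular $\|e\|\le\rho\ell^2/2$. Steps of length zero occur only at minimisers and satisfy all our estimates trivially, so we assume $\ell>0$.

We use three standard geometric facts.

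- **First variation.** The function $r(t)=d(\mathrm{Exp}_x(tv),x^\star)$ is $1$-Lipschitz. Where it is positive and differentiable, $r'(t)\le\langle v,\nu\rangle$. Here $\nu$ is the final velocity of any unit-speed minimising geodesic from $x^\star$ to $\mathrm{Exp}_x(tv)$.
- **Cosine inequality.** On a Hadamard manifold, $d(y,z)\ge\|\mathrm{Log}_x(y)-\mathrm{Log}_x(z)\|$.
- **Curvature tensor.** If $|\sec|\le\kappa^2$, then $\|\mathrm{Rm}(X,Y)Z\|\le C\kappa^2\|X\|\|Y\|\|Z\|$ with an absolute constant $C$.

## Appendix B. Proofs for the rate theorems in Section 2

**Proof of Theorem 2.** Since $\ell_0\le3R$,
$$R_1\le4R,\qquad \Delta_1\le 2M_0\ell_0^{p-1}r_1\le CM_0R^p.\tag{5}$$

The first bound adapts the energy argument of Srinivasan and Wilson. For any $t>0$, distinguishing the cases $\ell_k\ge4R_{k+1}/t$ and $\ell_k<4R_{k+1}/t$ in (1a) gives
$$\Delta_{k+1}\le2M_k\ell_k^{p-1}R_{k+1}\le t(\Delta_k-\Delta_{k+1})+4^pM_kR_{k+1}^p\,t^{1-p}.$$
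Let $A_k=k^{p+1}$ and $a_k=A_{k+1}-A_k$. For $1\le k<K$ we have $a_k\le Ck^p$, and we take $t=A_k/a_k\ge k/C$. Then
$$A_{k+1}\Delta_{k+1}-A_k\Delta_k=a_k\Delta_{k+1}-A_k(\Delta_k-\Delta_{k+1})\le CkM_kR_K^p\le CKM_KR_K^p .$$
Sum over $k$, and use (5) together with $M_0\le(K+1)M_K$. This gives $K^{p+1}\Delta_K\le CK^2M_KR_K^p$, which is the first bound.

For the second bound, let $n=2^i<K$ and $n'=\min(2n,K)$. For $n\le k<n'$ we have $M_k\ge M_n/2$. The first bound, applied at index $n$, gives
$$\sum_{n\le k<n'}\delta_k^p\le\frac{4\Delta_n}{M_n}\le CR_n^p\,n^{1-p}.$$
Hence $\delta_k\le CR_nn^{-1/2}$ in this range, and $\sum_{n\le k<n'}\delta_k\le CR_n$ by Hölder's inequality. Summing (1b) yields
$$R_{n'}\le R_n\Big(1+C\max_{n\le k<n'}\sigma_k+Cn^{-1/6}\Big).$$
Multiplying over $i$ and using (5) completes the proof. ∎

### B.1 Proofs for the examples

On a general manifold the distance to $x^\star$ need not be convex. The next lemma uses a property of $f$ instead: its Hessian cannot be large in the radial direction unless its radial derivative is also large.

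**Lemma 8 (Drift of a cubic step).** *Let $s$ satisfy (2) at $x$ with parameter $M$, and suppose that $\varepsilon=(\rho+\theta)/M\le\frac12$. For $a>0$, put $\eta=h/(M\ell)$ and $\vartheta=\max(\sqrt\varepsilon,\ell/a)$. Then, for every minimiser $x^\star$,*
$$d(x^+,x^\star)\le\max\{d(x,x^\star),a\}+\ell\Big(\frac\theta M+4\min(1,\eta\vartheta)^{1/2}\Big).$$

*Proof.* Fix $t\in[0,\ell]$ with $r=r(t)\ge a$. Let $\phi:[0,r]\to\mathbb R$ be the restriction of $f$ to a unit-speed minimising geodesic from $x^\star$ to $\mathrm{Exp}_x(tv)$, and let $\nu$ be its final velocity. Then $\phi'\ge0$ and $\phi''$ is $\rho$-Lipschitz. Put $\psi=\phi'(r)=\langle g_t,\nu\rangle$ and $w=\ell/\vartheta\le r$. We have
$$0\le\phi'(r-w)\le\psi-w\langle\nu,H_t\nu\rangle+\rho w^2/2 .$$
Transporting $\nu$ along the step therefore gives
$$\langle\nu,H_{t'}\nu\rangle\le\psi/w+\rho(w+\ell)\qquad(0\le t'\le\ell).$$
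Since $H_{t'}\succeq0$, the Cauchy–Schwarz inequality yields
$$|\langle\nu,H_{t'}v\rangle|\le\sqrt{h\psi/w}+\sqrt{h\rho(w+\ell)} .$$
Now use (2) and $g=g_t-\int_0^tH_{t'}v\,dt'$:
$$\begin{aligned}
M\ell^2\langle v,\nu\rangle&\le\theta\ell^2-\psi+\int_0^t\langle\nu,H_{t'}v\rangle\,dt'-\ell\langle\nu,Hv\rangle\\
&\le\theta\ell^2-\psi+2\ell\sqrt{h\psi/w}+2\ell\sqrt{h\rho(w+\ell)}\\
&\le\theta\ell^2+\ell^2h/w+2\ell\sqrt{h\rho(w+\ell)} .
\end{aligned}$$
Divide by $M\ell^2$ and use $\varepsilon(1+1/\vartheta)\le2\vartheta$. This gives
$$\langle v,\nu\rangle\le\theta/M+\eta\vartheta+3\sqrt{\eta\vartheta}.$$
Also $\langle v,\nu\rangle\le1$. By first variation, $r'(t)\le\theta/M+4\min(1,\eta\vartheta)^{1/2}$ for almost every $t$ with $r(t)\ge a$. Integrating the derivative of $\max\{r(t),a\}$ proves the lemma. ∎

**Proof for Example 1.** We drop the index $k$ from the step. By (2) and Taylor's formula,
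$$\|g_\ell\|\le(M+\theta+\rho/2)\ell^2\le2M\ell^2.$$
Using (2) again, together with $h\le\langle v,Hv\rangle+\rho\ell$, we get
$$f(x)-f(x^+)\ge\tfrac12\langle s,Hs\rangle+(M-\theta-\tfrac\rho6)\ell^3\ge\tfrac12M\ell^3(1+\eta).$$
This proves (1a), and shows that $\ell\le\delta_k$ and $\ell\eta^{1/3}\le\delta_k$.

Apply Lemma 8 with $a=R_k$. Since $\min(1,\eta\vartheta)^{1/2}\le(\eta\vartheta)^{1/3}$,
$$R_{k+1}-R_k\le\delta_k(\varepsilon+4\vartheta^{1/3})\le\delta_k\Big(5\varepsilon^{1/6}+4(\delta_k/R_k)^{1/3}\Big).$$
This is (1b).

It remains to bound $\ell$. Choose $s^\star$ with $\mathrm{Exp}_x(s^\star)=x^\star$ and $\|s^\star\|=r_k$. The gradient vanishes at $x^\star$, so $\|g+Hs^\star\|\le\rho r_k^2/2$. Combining $\langle H(s-s^\star),s-s^\star\rangle\ge0$ with (2) gives
$$M\ell^2(\ell-r_k)\le(\theta\ell^2+\rho r_k^2/2)(\ell+r_k).$$
If $\ell>r_k$, the right side is at most $\frac12M\ell^2(\ell+r_k)$. Hence $\ell\le3r_k$. ∎

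**Proof for Example 2.** Put $\lambda=M_k\ell_k^{p-2}$. Convexity and (3) give
$$\Delta_k-\Delta_{k+1}\ge\langle\mathrm{grad} f(x_{k+1}),\mathrm{Log}_{x_{k+1}}(x_k)\rangle\ge\tfrac12\lambda\ell_k^2 .$$
The gradient bound in (1a) is immediate from (3).

Convexity also gives $\langle\mathrm{grad} f(x_{k+1}),\mathrm{Log}_{x_{k+1}}(x^\star)\rangle\le-\Delta_{k+1}$. Together with (3) and the cosine inequality at $x_{k+1}$, this implies
$$r_k^2\ge r_{k+1}^2-2\varepsilon_k\ell_kr_{k+1}+\ell_k^2+2\Delta_{k+1}/\lambda .\tag{6}$$
The right side is at least $(r_{k+1}-\varepsilon_k\ell_k)^2+\frac34\ell_k^2$. Thus $\ell_k\le2r_k$ and $r_{k+1}\le r_k+\varepsilon_k\ell_k$. Since $\ell_k\le\delta_k$, (1b) follows.

For a tensor step, the sum in (4) differs from $g_\ell$ by at most $\rho\ell^{p-1}/(p-1)!$, and the transport of $s$ is $-\mathrm{Log}_{x_{k+1}}(x_k)$. So (4) implies (3).

Such steps exist even for $\theta=0$. By convexity, the inner product of $s$ with the vector inside the norm in (4) is at least $\langle g,s\rangle+(M_k-L)\|s\|^p$. This is positive on a large sphere, so Brouwer's theorem gives a zero. ∎

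**Proof of Theorem 3.** The schedule satisfies Definition 1, and $\varepsilon_k=(k+1)/(2K)\le\frac12$ for $k<K$. In both examples $\sigma_k\le5\varepsilon_k^{1/6}$, so
$$S_K\le5\sum_{2^i<K}(2^i/K)^{1/6}\le C .$$
Since $M_K\le2L$, Theorem 2 gives both claims. ∎

## Appendix C. Proofs for the results in Section 3

### C.1 Proofs for exact cubic steps

**Proof of Lemma 5.** Put $\lambda=M\ell$. Then $g=-\lambda s-Hs$ and $g_\ell=-\lambda s+e$. Since $H\succeq0$, each of $M\ell^2$, $\|Hs\|$ and $\|e\|$ is at most $\|g\|$. Hence $\|g_\ell\|$ and $\omega=\langle v,Hs+e\rangle$ are at most $2\|g\|$. The left side of the claimed inequality is then at most $8\|g\|^2$, which settles the case $\kappa\ell>1$.

Suppose that $\kappa\ell\le1$, and let $P=(I+\kappa H/M)^{-1}$. Integrating Lemma 9 of Appendix D over $t$ gives, for every vector $u$,
$$|\langle e,u\rangle|\le2\ell\sqrt{\rho\omega}\,\|u\|+C\kappa^2\ell^2\big(\|g\|\|u\|+\ell\|Hu\|\big).$$
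Take $u=Pe$. We have $\|Pe\|^2\le\langle e,Pe\rangle\le\|e\|^2$ and $\kappa\|HPe\|\le M\|e\|$, so
$$\langle e,Pe\rangle\le2\ell\sqrt{\rho\omega}\,\langle e,Pe\rangle^{1/2}+C\kappa\ell\|g\|^2 .$$
By Young's inequality,
$$\langle e,Pe\rangle\le4\rho\ell^2\omega+C\kappa\ell\|g\|^2.\tag{7}$$

Expanding the two quadratic forms gives
$$\langle g_\ell,Pg_\ell\rangle-\langle g,Pg\rangle=\langle e,Pe\rangle-\langle Hs,PHs\rangle-2\lambda\langle Ps,Hs+e\rangle .$$
Here $\lambda\langle s,Hs+e\rangle=M\ell^2\omega$, and $\lambda\|s-Ps\|=\kappa\ell\|PHs\|\le\kappa\ell\|g\|$. With (7), we obtain
$$\langle g_\ell,Pg_\ell\rangle+(2M-4\rho)\ell^2\omega\le\mathcal E(x)+C\kappa\ell\|g\|^2 .$$
Finally, the resolvent identity gives $\|(I+\kappa H_\ell/M)^{-1}-P\|\le\kappa\rho\ell/M\le\kappa\ell$. Replacing the first term by $\mathcal E(x^+)$ therefore costs at most $4\kappa\ell\|g\|^2$. ∎

**Proof of Theorem 4.** Let $\omega_k$ be the value of $\omega$ for step $k$, and put $\beta_k=\min\{1,\omega_k/(M\ell_k^2)\}$. Set $\beta_k=0$ if $\ell_k=0$.

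*Step 1: the drift is controlled by $\beta_k$.* The function $\langle v,H_tv\rangle$ is non-negative and $\rho$-Lipschitz on $[0,\ell]$. It is at least $h/2$ on an interval of length $\frac12\min(\ell,h/\rho)$. Thus $\omega\ge\frac h4\min(\ell,h/\rho)$, which implies $\min(1,\eta)\le2\beta_k^{1/2}$. By Lemma 8, for every minimiser $\bar x$ and every $a>0$ with $a\ge\ell_k$,
$$d(x_{k+1},\bar x)\le\max\{d(x_k,\bar x),a\}+6\ell_k\beta_k^{1/4}.\tag{8}$$

*Step 2: $\beta_k$ is small on average.* Let $F_k=\mathcal E(x_k)^{1/2}$. For $k\ge1$ we have $F_k\le\|\mathrm{grad} f(x_k)\|\le2M\ell_{k-1}^2$. Since $M\ge4\rho$, Lemma 5 gives
$$F_{k+1}^2+M^2\ell_k^4\beta_k\le F_k^2+CM^2\kappa\ell_k\ell_{k-1}^4 .$$
Take square roots and use $F_{k+1}\le2M\ell_k^2$ and $\beta_k\le1$. This gives
$$F_{k+1}+\tfrac15M\ell_k^2\beta_k\le F_k+CM(\kappa\ell_k)^{1/2}\ell_{k-1}^2.\tag{9}$$

For $n\ge1$, define $\bar\ell_n=(2\Delta_n/(Mn))^{1/3}$. By (1a), Theorem 2 and (5), respectively,
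$$\sum_{k\ge n}\ell_k^3\le n\bar\ell_n^3,\qquad n\bar\ell_n\le CR_n,\qquad \bar\ell_n\le CRn^{-1/3}.\tag{10}$$
There is thus an index $m\in(n,2n]$ with $\ell_{m-1}\le\bar\ell_n$, and so $F_m\le2M\bar\ell_n^2$. Sum (9) from $m$ to $4n-1$, and bound the error terms by Hölder's inequality and (10):
$$\sum_{2n\le k<4n}\ell_k^2\beta_k\le C\bar\ell_n^2\big(1+n(\kappa\bar\ell_n)^{1/2}\big).$$
Hölder's inequality over the same range now gives
$$\sum_{2n\le k<4n}\ell_k\beta_k^{1/4}\le\Big(\sum\ell_k^2\beta_k\Big)^{1/4}\Big(\sum\ell_k^{2/3}\Big)^{3/4}\le CR_n\big(n^{-1/4}+(\kappa\bar\ell_n)^{1/8}\big).\tag{11}$$

*Step 3: boundedness and the rate.* By (10), $\ell_k\le CR_nn^{-2/3}$ for $k\ge n$. So there is an absolute constant $C_0\ge1$ such that $\ell_k\le R_n$ whenever $k\ge n\ge C_0$. For such $n$, (8) with $a=R_k$ and (11) give
$$R_{4n}\le R_{2n}\Big(1+Cn^{-1/4}+C(\kappa\bar\ell_n)^{1/8}\Big).\tag{12}$$
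Let $n_0=\lceil C_0\zeta^3\rceil$. For $n=2^in_0$, (10) shows that the factor in (12) is at most $1+C2^{-i/24}$. Hence $\sup_kR_k\le CR_{2n_0}$.

Theorem 2 with $\sigma_k=5(\rho/M)^{1/6}$ gives $R_{2n_0}\le C\zeta^\gamma R$. This proves the distance bound, and the rate follows from the first part of Theorem 2.

*Step 4: convergence.* The iterates are bounded and $\Delta_k\to0$, so a subsequence converges to a minimiser $\bar x$. We have $\ell_k\to0$, and summing (11) over $n=2^in_0$ shows that $\sum_k\ell_k\beta_k^{1/4}<\infty$. Fix $a>0$ and iterate (8) from later and later members of the subsequence. This gives $\limsup_kd(x_k,\bar x)\le a$. Since $a$ is arbitrary, $x_k\to\bar x$.

*Part (a).* If $\kappa=0$, then $\mathcal E=\|\mathrm{grad} f\|^2$, and Lemma 5 gives monotonicity. For $k\ge2$, take $n=\lfloor k/2\rfloor$ and $m$ as in Step 2. Then $F_k\le F_m\le2M\bar\ell_n^2\le CMR^2/k^2$. The case $k=1$ follows from $\ell_0\le3R$.

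*Part (b).* We may assume $\kappa>0$. The Ricci identity reads
$$\mathrm{Rm}(X,Y)\,\mathrm{grad} f=(\nabla_X\mathrm{Hess} f)Y-(\nabla_Y\mathrm{Hess} f)X.$$
Take $X,Y$ orthonormal with $Y$ parallel to the gradient. This shows that $\|\mathrm{grad} f\|\le8\rho/\kappa^2\le2M/\kappa^2$ everywhere.

It follows that $\Delta_n\le\Delta_0\le2MR/\kappa^2$, so $\kappa\bar\ell_n\le C(\zeta/n)^{1/3}$. The bound $\sup_kR_k\le CR_{2n_0}$ of Step 3 therefore holds already with $n_0=\lceil C_0\zeta\rceil$.

Also $M\ell_k^2\le\|\mathrm{grad} f(x_k)\|$ gives $\ell_k\le\sqrt2/\kappa$. On the other hand, $\ell_0\le 3R$, (1a) and (5) give $\ell_k\le CR$. Hence $\ell_k\le CR/\zeta$ for all $k$, and $R_{2n_0}\le CR$. ∎

### C.2 Proofs for inexact steps

**Proof of Proposition 6.** Let $D=\Delta_k-\Delta_{k+1}$. If $D=0$, the step has length zero. Otherwise $\lambda\ell_k^2\le2D$, and (6) gives
$$r_k^2\ge r_{k+1}^2-2\varepsilon\ell_kr_{k+1}+\frac{\Delta_k}{D}\ell_k^2\ge r_{k+1}^2\Big(1-\varepsilon^2\frac D{\Delta_k}\Big)\ge r_{k+1}^2\Big(\frac{\Delta_{k+1}}{\Delta_k}\Big)^{\varepsilon^2}.$$
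The second inequality minimises over $\ell_k$, and the third is Bernoulli's inequality. So $r_k^2\Delta_k^{\varepsilon^2}$ is non-increasing.

If $\Delta_k>0$, it follows that $R_k\le4R(\Delta_1/\Delta_k)^{\varepsilon^2/2}$. Insert this and (5) into the first bound of Theorem 2:
$$\Big(\frac{\Delta_k}{MR^p}\Big)^{1+p\varepsilon^2/2}\le Ck^{1-p}.\qquad∎$$

**Proof of Proposition 7.** Quadratics with geometrically spaced eigenvalues have long gradient trajectories (Gupta et al., 2021). We use the permitted error to convert this length into distance from the minimiser, and then repeat.

*The construction.* Let $\alpha=\varepsilon/5$, $N=\lceil81/\alpha^2\rceil$ and $J\ge1$. Divide the coordinates $1,\dots,(J+1)N$ into consecutive blocks $0,\dots,J$ of size $N$. Let
$$f(x)=\tfrac12\langle x,Qx\rangle,\qquad Q=\mathrm{diag}(q_i),\qquad q_i=M\,10^{-i-2}.$$
Let $x_0$ be the indicator vector of block $0$, so that $R=\sqrt N$.

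The exact cubic step $s^\circ$ at $x$ satisfies
$$x+s^\circ=(I+\tau Q)^{-1}x,\qquad \tau=1/(M\|s^\circ\|).$$
Call the sum of the past values of $\tau$ the *clock*. Put $T_0=0$ and $T_i=1/q_i$. *Phase $i$* consists of the steps that begin with the clock in $[T_{i-1},T_i)$.

If $i$ lies in block $j$, we use the step $s=s^\circ+\alpha\|s^\circ\|z$ during phase $i$. Here $z$ is $N^{-1/2}$ times the indicator of block $j+1$, and $z=0$ if $j=J$. All coordinates remain non-negative.

*The induction.* We claim that, before the phases of block $j$ begin, each of its coordinates has received a total of at least $2^j$, from $x_0$ or from the added terms. We also claim that phase $i$ is finite and ends with the clock at most $\frac{10}9T_i$. The first claim holds for $j=0$. Assume both claims up to the start of phase $i$, with $i$ in block $j$.

By clock time $t$, each amount received by coordinate $i$ has been multiplied by at least $e^{-q_it}$. So $x^{(i)}\ge2^j/4$ as long as the clock is at most $\frac{10}9T_i$.

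For a step of phase $i$, put $u=\tau q_i$. Since $\|s^\circ\|\ge ux^{(i)}/(1+u)$ and $M\tau\|s^\circ\|=1$,
$$\frac{u^2}{1+u}\le\frac{4q_i}{M2^j}\le0.004.\tag{13}$$
Hence $u\le\frac19$, and the clock does not pass $\frac{10}9T_i$ in this phase.

Moreover $\|Qz\|\le q_i\le1/\tau=M\|s^\circ\|$, so
$$\big\|Q(x+s)+M\|s\|s\big\|\le\alpha(3+\alpha)M\|s^\circ\|^2\le\frac{\alpha(3+\alpha)}{(1-\alpha)^2}M\|s\|^2\le\theta\|s\|^2 .$$
Thus (2) holds. By (1a), $f(x+s)+\frac M3\|s\|^3\le f(x)$, so the cubic model decreases as well. The step lengths are therefore bounded. Hence $\tau$ is bounded below, and the phase is finite.

The phase starts with the clock at most $T_i/9$, so its values of $u$ sum to at least $\frac89$. At each step, $\|s^\circ\|$ is at least $u$ times the new value of $x^{(i)}$. Hence $\sum\|s^\circ\|\ge\frac29\,2^j$ over the phase. If $j<J$, then over the $N$ phases of block $j$ each coordinate of block $j+1$ receives at least $\frac29\alpha\sqrt N\,2^j\ge2^{j+1}$. This completes the induction.

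*The error.* Take $i=JN+1$. By (13), each step of phase $i$ has $u^2\le5q_i/(M2^J)$. The phase therefore contains at least
$$K=\Big\lceil\tfrac13\sqrt{M2^J/q_i}\,\Big\rceil$$
steps. Since $f$ decreases along the iterates, and $x^{(i)}\ge2^J/4$ at the end of the phase,
$$f(x_K)\ge\frac{q_i4^J}{32}\ge\frac{M8^J}{288K^2}.$$
We have $K\le10^{JN}$ and $N\le2050/\varepsilon^2$, so $8^J\ge K^{0.9/N}\ge K^{\varepsilon^2/2300}$. As $J\to\infty$, $K\to\infty$ while $R=\sqrt N$ stays fixed. The claimed inequality thus holds for all large $J$. ∎

## Appendix D. Auxiliary lemma

A non-negative function with a Lipschitz derivative has a small derivative wherever it is small. This is the classical inequality associated with Glaeser (1963). We apply its proof to the increase in slope of $f$ along translates of a step.

**Lemma 9.** *Suppose that $|\sec|\le\kappa^2$, that $\kappa\ell\le1$, and that the Hessian is $\rho$-Lipschitz with $\rho>0$. In the notation of Appendix A, for every unit vector $u$ and every $t\in[0,\ell]$,*
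$$|\langle(H_t-H)v,u\rangle|\le2\sqrt{\rho\omega}+C\kappa^2\ell^2B,\qquad B=\|g\|/\ell+\|Hu\|+\|Hv\|+\rho\ell .$$

*Proof.* For $|w|\le\ell$, transport $u$ and $v$ to $\mathrm{Exp}_x(wu)$ along the geodesic in direction $u$. Let $t'\mapsto c(w,t')$, for $0\le t'\le\ell$, be the geodesic from that point in the transported direction $v$. Transport both vectors along it to obtain fields $U$ and $V=\partial_{t'}c$.

The field $Y=\partial_wc$ is a Jacobi field with $Y=U$ and $\nabla_{t'}Y=0$ at $t'=0$. Also $\nabla_wV=\nabla_{t'}Y$, and $\nabla_{t'}\nabla_wU=\mathrm{Rm}(V,Y)U$ with $\nabla_wU=0$ at $t'=0$. Since $\kappa\ell\le1$, integrating these equations gives
$$\|Y-U\|\le C\kappa^2\ell^2,\qquad\|\nabla_wU\|+\|\nabla_wV\|\le C\kappa^2\ell .$$
The Lipschitz bound along the broken geodesic from $x$ to $c(w,t')$ gives, at that point,
$$\|\mathrm{Hess} f[U]\|+\|\mathrm{Hess} f[V]\|\le4B,\qquad\|\mathrm{grad} f\|\le4\ell B .$$

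Define
$$\Omega(w)=\Big[\langle\mathrm{grad}f,V\rangle\Big]_{t'=0}^{t'=t},\qquad b(w)=\Big[\langle U,\mathrm{Hess} f[V]\rangle\Big]_{t'=0}^{t'=t}.$$
By convexity, $\Omega\ge0$ and $\Omega(0)\le\omega$. The quantity to be bounded is $|b(0)|$, which is at most $\rho\ell$.

Differentiating $\Omega$ gives
$$\Omega'(w)-b(w)=\Big(\langle Y-U,\mathrm{Hess} f[V]\rangle+\langle\mathrm{grad} f,\nabla_wV\rangle\Big)\Big|_{t'=t},$$
and the right side is at most $C\kappa^2\ell^2B$ in absolute value. The same estimates show that $b$ is Lipschitz with constant at most
$$\rho(1+\sup\|Y\|)+C\kappa^2\ell B\le2\rho+C\kappa^2\ell B.$$
Therefore
$$|\Omega'(w)-b(0)|\le2\rho|w|+\chi,\qquad\chi=C\kappa^2\ell^2B .$$

If $|b(0)|\le\chi$, we are done. Otherwise choose $w$ of sign opposite to $b(0)$, with $|w|=(|b(0)|-\chi)/(2\rho)\le\ell/2$. Then
$$0\le\Omega(w)\le\omega-(|b(0)|-\chi)|w|+\rho w^2=\omega-\frac{(|b(0)|-\chi)^2}{4\rho}.$$
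Hence $|b(0)|\le2\sqrt{\rho\omega}+\chi$. ∎
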